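\documentclass[aps,pra,amsmath,12pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb F}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\bt}{\mathbf t}
\newcommand{\bq}{\mathbf q}
\newcommand{\bp}{\mathbf p}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rpt}{\rho_{12}^{T_2}}

\begin{document}

\title{The Wigner semicircle and the entanglement transition\\ in eigenstates of coupled cat maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For random tripartite pure states, the partial transpose $\rpt$ has a shifted semicircle as its density of states, and the log-negativity vanishes beyond the critical dimension $N_3=4N_1N_2$. Numerical work indicates that eigenstates of chaotic systems behave in the same way. These laws are proved here for a deterministic system: the Hecke eigenstates of $g$ cat maps with fixed generic integer couplings, each map having prime dimension $p\to\infty$. Let the three subsystems contain $g_1,g_2,g_3$ maps. If $g$ is even and $|g_1-g_2|<g_3\le g_1+g_2$, then for almost all of these eigenstates $\rpt$ obeys the semicircle law and is asymptotically free of its phase-space translates. If $g_3>g_1+g_2$, the partial transpose is positive for every eigenstate with a regular Hecke character. When $g_3=g_1+g_2$, confining one position to an interval varies $N_1$ continuously, and the limiting log-negativity is zero exactly when $N_3\ge4N_1N_2$. The proof converts moments into character sums, whose main terms are governed by walks in the complexified classical phase space.
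\end{abstract}

\maketitle

\section{Introduction}

A random pure state is almost maximally entangled across any division into two parts \cite{Page}. With three parts the situation is more delicate. Let their dimensions be $N_1,N_2,N_3$, put $N=N_1N_2$, and consider the mixed state $\rho_{12}=\tr_3|\psi\rangle\langle\psi|$. Its entanglement is usually probed by the partial transpose (PT) $\rpt$. The state is called PPT if $\rpt\ge0$ and NPT otherwise, and NPT states are entangled \cite{Peres}. The corresponding measure is the log-negativity $E_{LN}=\log\|\rpt\|_1$ \cite{VW}.

For random states the eigenvalues of $N\rpt$ fill a semicircle with center $1$ and radius
\begin{equation}\label{radius}
R=2\sqrt{N_1N_2/N_3}.
\end{equation}
There is therefore a transition from NPT to PPT at $N_3=4N_1N_2$. This was proved by Aubrun \cite{Aubrun} and obtained independently from a random matrix model by Bhosale, Tomsovic and Lakshminarayan \cite{BTL}. The latter authors also found the semicircle numerically in the eigenstates of coupled standard maps. They proposed the PT as a stringent test of the conjecture that quantized chaotic systems follow random matrix theory \cite{BGS}. Their eigenstates were systematically more entangled than random states, and it was left open whether the difference disappears in the classical limit.

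This paper settles that question, at the level of the density of states and the log-negativity, for rotors kicked by linear forces, that is, for coupled cat maps. The couplings are generic, the dimension of each map is prime, the eigenstates are the Hecke eigenstates, and the subsystem sizes are in the ranges given in the abstract. There is no ensemble: the classical map is fixed, and the estimates hold for individual eigenstates. The outcome could not be taken for granted, because the \emph{eigenvalues} of cat maps violate random matrix statistics \cite{Keating}.

Related work falls into two groups. For random states, the spectrum after PT is now known in great detail \cite{FS,SLKV}; see \cite{LZ} for a recent review. For quantum cat maps \cite{HB}, Kurlberg and Rudnick introduced the Hecke eigenstates \cite{KR}, and their equidistribution and matrix elements have been studied in all dimensions \cite{GHrate,Kelmer}. Bounds on single matrix elements give the second moment of $\rpt$, but the higher moments need cancellation in sums with arbitrarily many variables. No deterministic system seems to be known for whose eigenstates the semicircle law of the PT had been proved.

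Several ideas are borrowed. The geometric Weil representation is due to Deligne and to Gurevich and Hadani \cite{GH}. The comparison of character sums with differential equations follows Katz \cite{KatzSE}. Appendix~\ref{app:walks} adapts an argument about locally alternating groups acting on trees \cite{BM} to the generic graph of an algebraic correspondence \cite{Krish}. Appendix~\ref{app:count} rests on the Cayley--Bacharach theorem \cite{EGH}. Freeness of deterministic matrices has been approached through character sums for Paley graphs \cite{Kunisky}.

The paper is organized as follows. Section~\ref{sec:pt} describes the system and states the two theorems. Section~\ref{sec:ent} derives the log-negativity and the transition. Sections~\ref{sec:moments} and \ref{sec:ppt} prove the theorems, using three facts of classical geometry that are established in the Appendices.

\section{The partial transpose of cat map eigenstates}\label{sec:pt}

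\subsection{On the maps and their eigenstates}

Consider $g$ coupled rotors on the torus,
\begin{equation}\label{map}
\bp'=\bp+K\bq,\qquad \bq'=\bq+M\bp'\pmod 1,
\end{equation}
where $K$ and $M$ are symmetric integer matrices. If both are positive definite the map is Anosov. More generally, let $A\in Sp(2g,\Z)$ have $2g$ distinct eigenvalues. Divide the rotors into groups of sizes $g_1,g_2,g_3\ge1$, and put $n=g_1+g_2$. The phase space is $V=V_1\oplus V_2\oplus V_3$, with symplectic form $\omega=\omega_1+\omega_2+\omega_3$. Write $W=V_1\oplus V_2$.

Each rotor is given a large prime dimension $p$, so that $N_i=p^{g_i}$. Let $e(\cdot)$ be the standard additive character. The displacement operators satisfy $D(v)D(v')=e(\omega(v,v')/2)D(v+v')$ for $v,v'\in V(\F_p)$. The propagator is $\mathcal U(A)$, where $\mathcal U$ is the Weil representation of $Sp(2g,\F_p)$.

The centralizer $T$ of $A$ modulo $p$ is a torus, and the joint eigenstates of $T(\F_p)$ are the \emph{Hecke eigenstates}. The group $T(\F_p)$ is a product of cyclic factors of orders $p^f\pm1$. A character $\chi$ is \emph{regular} if its restriction to no factor is the quadratic character. Each regular character occurs exactly once in $\mathcal U$ \cite{Gerardin}. The corresponding \emph{regular eigenstates} make up all but $O(p^{g-1})$ of the $p^g$ members of any Hecke basis.

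\subsection{The classical counterpart of the partial transpose}

Over $\C$, choose canonical coordinates $(x_j,\xi_j)$, $1\le j\le g$, that diagonalize $A$. The index $j$ is called a mode, and $H_j=x_j\xi_j$ is conserved. The set $H_1=\dots=H_g=0$ is a union of $2^g$ Lagrangian subspaces $L_\sigma$, $\sigma\in\{0,1\}^g$.

A ket and a bra are represented by two points $a,b\in V$. Tracing out subsystem 3 restricts them to
\[
Z=\{(a,b):a_3=b_3\}.
\]
After PT, the row and the column are represented by
\[
\pi(a,b)=(a_1,b_2),\qquad \pi'(a,b)=(b_1,a_2).
\]
With $\omega_W=\omega_1-\omega_2$ one has, on $Z$,
\begin{equation}\label{forms}
\omega\oplus(-\omega)=\pi^*\omega_W-\pi'^*\omega_W .
\end{equation}

Call $Z\cap(L_\sigma\times L_{\sigma'})$ a \emph{sheet}, and call it \emph{diagonal} if $\sigma=\sigma'$. The labels $(\sigma,\sigma')$ are the vertices of a cube of dimension $2g$. For $g_3\le n$, the map $A$ is \emph{admissible} if the following hold.
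\begin{itemize}
\item[(A1)] $\pi$ maps each sheet isomorphically onto $W$. For each edge of the cube, it maps the intersection of the two sheets onto a hyperplane, called the \emph{wall} of the edge.
\item[(A2)] The wall of an edge joining two non-diagonal sheets is not the wall of any other edge.
\item[(A3)] If $g_3<n$, the $2g$ walls at each diagonal sheet are distinct.
\end{itemize}
For $g_3>n$, admissibility means the following instead.
\begin{itemize}
\item[(B1)] Any $2n$ of the coordinates $x_j,\xi_j$ that belong to different modes are linearly independent on $W$.
\item[(B2)] If $(a,b)$ lies on a sheet and $\pi(a,b)=0$, then $a=b$.
\end{itemize}
These are finitely many conditions on the eigenvectors of $A$, and they do not involve $p$. They hold generically, as is shown in Appendix~\ref{app:generic}.

\begin{proposition}\label{prop:generic}
Suppose that $g_3>n$, or that $g$ is even and $|g_1-g_2|<g_3\le n$. Then the map (\ref{map}) is admissible for all $(M,K)$ outside the zero set of a nonzero polynomial. In particular this covers a set of density one of the positive definite integer pairs.
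\end{proposition}

\subsection{The semicircle law and positivity}

Let $\tau=N^{-1}\tr$, and define
\begin{equation}
X=\sqrt{NN_3}\,\big(\rpt-I/N\big),\qquad X_t=\hat D(t)X\hat D(t)^{-1}\quad(t\in\Z^{2n}).
\end{equation}
Here $\hat D(t)=D(t)^{T_2}$. These are the displacement operators of subsystem $1+2$ with a sign change in their labels, and they multiply according to the form $\omega_W$. The vectors $t$ will be called \emph{colors}. For a word $\bt=(t_1,\dots,t_k)$, let $s(\bt)$ be the number of non-crossing pairings of $\{1,\dots,k\}$ in which paired indices have the same color. These numbers are the mixed moments of free standard semicircular variables \cite{NS}.

\begin{theorem}\label{thm:semi}
Let $g$ be even, let $|g_1-g_2|<g_3\le g_1+g_2$, and let $A$ be admissible. Fix $t_0,t_1,\dots,t_k\in\Z^{2n}$. There is a constant $C$ such that, for every prime $p>C$, all but at most $Cp^{g-1}$ regular eigenstates satisfy
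\begin{equation}\label{main}
\Big|\tau\big(X_{t_1}\cdots X_{t_k}\hat D(t_0)\big)-\delta_{t_0,0}\,s(t_1,\dots,t_k)\Big|\le Cp^{-1/2}.
\end{equation}
If $g$ is a power of two and the characteristic polynomial of $A$ is irreducible modulo $p$, there are at most $C$ exceptions.
\end{theorem}

With all $t_a=0$, the limits in Eq.~(\ref{main}) are the moments of $\frac1{2\pi}\sqrt{4-x^2}$. The smallest example has four rotors, with $N_1=N_2=p$ and $N_3=p^2$.

\begin{theorem}\label{thm:ppt}
Let $g_3>g_1+g_2$, let $A$ be admissible, and let $\eta>0$. For all large primes $p$, every regular eigenstate satisfies
\[
\|N\rpt-I\|\le p^{\eta}\sqrt{N_1N_2/N_3}.
\]
In particular, $\rho_{12}$ is PPT for every regular eigenstate once $p$ is large.
\end{theorem}

\section{Entanglement}\label{sec:ent}

By a diagonal argument, there are sets containing a fraction $1-o(1)$ of the Hecke eigenstates on which the left side of Eq.~(\ref{main}) tends to zero uniformly, for every word. The phrase ``almost all'' refers to these sets.

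\subsection{Logarithmic negativity}

\begin{corollary}\label{cor:neg}
Under the assumptions of Theorem~\ref{thm:semi}, the density of states of $X$ converges to the standard semicircle for almost all Hecke eigenstates. These states are NPT, and
\[
E_{LN}=\begin{cases}
\log\Big(\dfrac13+\dfrac{3\sqrt3}{2\pi}\Big)+o(1),& g_3=g_1+g_2,\\[2ex]
\log\Big(\dfrac{8}{3\pi}\sqrt{\dfrac{N_1N_2}{N_3}}\Big)+o(1),& g_3<g_1+g_2.
\end{cases}
\]
\end{corollary}

\begin{proof}
Convergence of all moments gives convergence of the integrals of continuous functions of polynomial growth. Now $\|\rpt\|_1=\sqrt{N/N_3}\;\tau|X+\sqrt{N_3/N}|$. The semicircle averages of $|x+1|$ and $|x|$ are $\frac13+\frac{3\sqrt3}{2\pi}$ and $\frac8{3\pi}$.
\end{proof}

Both values agree with those of the random matrix model in \cite{BTL}. Together with Theorem~\ref{thm:ppt}, this locates the transition. For generic couplings, $g$ even and $g_1=g_2$, almost all Hecke eigenstates are NPT if subsystem $1+2$ contains at least half of the rotors, and PPT otherwise.

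\subsection{The transition at the critical dimension}

Moving one rotor changes $N_3/N$ by a power of $p$, which hides the constant $4$. It is revealed by a coarse position measurement. Let $g_3=g_1+g_2$, and let $J\subset[0,1)$ be a fixed interval of length $\nu>0$. Let $\Pi$ project the position of one rotor of subsystem 1 onto $J$. The state after this outcome is $\rho_J=\Pi\rho_{12}\Pi/\tr(\Pi\rho_{12})$. Subsystem 1 now has dimension $N_1\sim\nu p^{g_1}$, so Eq.~(\ref{radius}) predicts $R=2\sqrt\nu$.

\begin{corollary}\label{cor:window}
Let $g_3=g_1+g_2$ and let $A$ be admissible. For almost all Hecke eigenstates, the density of states of $N_1N_2\,\rho_J^{T_2}$ converges to the semicircle with center $1$ and radius $R=2\sqrt\nu$. The log-negativity tends to zero if $R\le1$, and otherwise to the positive number
\[
\log\left[\frac2\pi\sin^{-1}\frac1R+\frac{2(1+2R^2)}{3\pi R}\sqrt{1-\frac1{R^2}}\right].
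\]
\end{corollary}

\begin{proof}
The projector $\Pi$ is a function of a single displacement operator $\hat D(t)$. By Theorem~\ref{thm:semi}, the mixed moments of $X$ and $\hat D(t)$ converge to those of a semicircular variable and a free Haar unitary. Approximate the indicator of $J$ by its Fej\'er means and apply H\"older's inequality. It follows that $X$ and $\Pi$ are asymptotically free.

Compression by a free projection of trace $\nu$ multiplies the variance of a semicircular variable by $\nu$ \cite{NS}. Finally, $\tr(\Pi\rho_{12})\to\nu$, and hence $N_1N_2\,\rho_J^{T_2}=(1+o(1))\,\Pi(I+X)\Pi$.
\end{proof}

\section{The moments of the partial transpose}\label{sec:moments}

Standard facts about weights and perverse sheaves are used as in \cite{BBD}, and $\overline\Q_\ell$ is identified with $\C$. The mode coordinates are defined over a number field and are reduced modulo a prime above $p$. Finitely many primes are discarded whenever necessary.

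\subsection{Moments as character sums}\label{sec:sums}

This subsection applies to all $g_1,g_2,g_3$. The \emph{symbol} of the operator $\sum_{w\in W}c(w)\hat D(w)$ is the function $c$. Its normalized trace is $c(0)$, and products of operators correspond to convolution twisted by $e(\omega_W/2)$.

Everything can be defined over $\F_q$, $q=p^r$, by composing $e$ with the trace and $\chi$ with the norm. Put $\kappa=|T(\F_q)|/q^g=1+O(1/q)$. The self-adjoint operator $Y=\kappa\sqrt{NN_3}\,\rpt$ has the symbol
\begin{equation}\label{symbol}
c(w)=q^{-g/2-n}\sum_{h\in T(\F_q)}\overline{\chi(h)}\,\tr\big[\mathcal U(h)D(-w)\big].
\end{equation}

By Theorems 3.2.2.1 and 3.3.1.3 of \cite{GH}, the function $q^{-g}\tr[\mathcal U(h)D(-v)]$ on $T\times V$ is the trace function of a geometrically irreducible shifted perverse sheaf over $\F_p$. The construction commutes with field extension. Hence $c$ is the trace function of a complex $\cR$ on $W$, defined over $\F_p$.

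When $T$ splits over $\F_q$, it acts on functions of $x=(x_1,\dots,x_g)$ by dilations, twisted by the quadratic character. The eigenstate is then proportional to $\theta(x)=\prod_j\theta_j(x_j)$. Regularity means that every multiplicative character $\theta_j$ is nontrivial. Writing $w_x,w_\xi$ for the mode coordinates of $w$,
\begin{equation}\label{split}
c(w)=q^{-g/2-n}\sum_{x}\theta(x+w_x/2)\,\overline{\theta(x-w_x/2)}\,e(-w_\xi\cdot x).
\end{equation}
An irreducible perverse sheaf is determined by its trace functions, so the description of the action of $T$, and with it Eq.~(\ref{split}), holds for the sheaves too. Normalize $\cR$ to be the compactly supported direct image of the rank one sheaf in Eq.~(\ref{split}), shifted by $g+2n$. It has weights at most $0$.

Let $\cR_\bt$ be the twisted convolution whose trace function is the symbol of $Y_{t_1}\cdots Y_{t_k}$. Then $\tau(Y_{t_1}\cdots Y_{t_k}\hat D(t_0))$ is the trace of Frobenius on the stalk of $\cR_\bt$ at $-t_0$. Geometrically this stalk is
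\begin{equation}\label{stalk}
R\Gamma_c\big(\Omega,\mathcal L_\theta\otimes\mathcal L_e(f)\big)[\dim\Omega+2n].
\end{equation}
Here $\Omega$ is the open set of summation variables, and $f$ is a polynomial of degree two. The Kummer sheaf $\mathcal L_\theta$ is pulled back along a map $\varphi:\Omega\to\mathbb G_m^g$. The data $\Omega,f,\varphi$ depend on neither $p$ nor $\chi$. Regard $\theta$ as a torsion point of $(\C^\times)^g$, and let $\mathcal L_\theta$ also denote the complex local system with this monodromy.

\begin{lemma}\label{lem:compare}
Let $\Omega,f,\varphi$ be defined over a number field, with $\Omega$ smooth, and let $c$ be a generic value of $f$. For $p$ large, independently of $\theta$,
\[
\dim H^i\big(\Omega_{\overline\F_p},\mathcal L_\theta\otimes\mathcal L_e(f)\big)=\dim H^i\big(\Omega(\C),f^{-1}(c);\mathcal L_\theta\big).
\]
For any $\theta\in(\C^\times)^g$, the right side is also the dimension of the de Rham cohomology twisted by $\varphi^\gamma\exp(\mu f)$. Here $\gamma$ is an exponent vector corresponding to $\theta$, and $\mu\ne0$ is arbitrary.
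\end{lemma}

\begin{proof}
Choose normal crossing compactifications of $\Omega$, of $f^{-1}(c)$, and of the family $f$ outside a finite set of values. They have good reduction at all large $p$. The sheaf $\mathcal L_\theta$ has order prime to $p$. Therefore the cohomology of the pair is unchanged by reduction, and $Rf_*\mathcal L_\theta$ is tame \cite{KatzSE}.

Let $\mathcal P$ be a tame perverse sheaf on the line that is lisse at $c$. Both $R\Gamma(\mathbb A^1,\mathcal P\otimes\mathcal L_e)$ and $R\Gamma(\mathbb A^1,\{c\};\mathcal P)$ are concentrated in degree zero. By the Euler characteristic formula, both have dimension $\chi(\mathbb A^1,\mathcal P)+\operatorname{rank}\mathcal P$. Apply this to the perverse cohomology sheaves of $Rf_*\mathcal L_\theta$. The same argument for regular holonomic modules gives the second statement.
\end{proof}

The right side is computed by a finite cell complex whose differentials are Laurent polynomials in $\theta$. Thus, by Poincar\'e duality, the Betti numbers of (\ref{stalk}) are bounded uniformly in $p$ and $\chi$. They take their generic values outside a proper subvariety of $(\C^\times)^g$.

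Few characters lie on this subvariety. By Laurent's theorem \cite{Laurent}, its torsion points satisfy one of finitely many relations $\prod_j\theta_j^{m_j}=1$ with $m\ne0$. The sheaf of $\chi$ is then trivial along the cocharacter $2m$, and along its Frobenius conjugates. These generate a sublattice of bounded index in the cocharacter lattice of a subtorus $S\ne1$ defined over $\F_p$. So a bounded power of $\chi$ is trivial on $S(\F_p)$, which leaves $O(p^{g-\dim S})$ characters.

If the characteristic polynomial of $A$ is irreducible modulo $p$, Frobenius acts on the cocharacters with characteristic polynomial $z^g+1$. When $g$ is a power of two this is irreducible, and $S=T$. This gives the exceptional sets in Theorem~\ref{thm:semi}.

\subsection{Chains, walks and purity}

Assume the hypotheses of Theorem~\ref{thm:semi} for the rest of this section. Put $\epsilon=1$ if $g_3=n$, and $\epsilon=0$ if $g_3<n$.

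Introduce parameters $\alpha\in\C^g$ and $\lambda\in\C$. A point $z\in Z$ with color $t$ is said to lead from $\pi(z)+\lambda t$ to $\pi'(z)+\lambda t$.
\begin{itemize}
\item A \emph{chain} with colors $\bt$ is a sequence $(z_1,\dots,z_k)\in Z^k$ in which each member starts where the previous one ends.
\item A \emph{step} is a point $(a,b)\in Z$ with $H_j(a)=H_j(b)=\alpha_j$ for all $j$. Its \emph{reverse} is $(b,a)$ with the same color. It is a \emph{loop} if $a=b$.
\item A \emph{walk} is a chain of steps. It is \emph{reduced} if it has no loop and no step followed by its reverse.
\end{itemize}
Deleting loops and cancelling reversals gives the \emph{reduction} of a walk, which has the same end points.

The chains form an affine subspace of $(V\oplus V)^k$ of dimension $2n+m$, where $m=2gk$. Its defining equations will be called the \emph{gluing equations}. By Eq.~(\ref{forms}) they Poisson commute with each other and with the end points. At $\alpha=0$ and $\lambda=0$ the walks form $2^m$ linear spaces, the \emph{chains of sheets}. By (A1), each of these is isomorphic to $W$ through its starting point.

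\begin{lemma}\label{lem:pure}
For $p$ large and $\chi$ regular, $\cR_\bt$ is perverse and pure of weight $0$. For each $k$ there is an additive rank function on perverse sheaves that takes the value $4^{gl}$ on every $\cR_\bt$ of length $l\le k$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{split}), the symbol of a word of length $k$ is the image of a product of $m$ characters $\prod_c\theta_{j(c)}^{\pm1}(x_c)$ under a linear map. This map consists of partial Fourier transforms, restriction to $W^k$, Gaussian factors, and summation over $w_1+\dots+w_k=w$. Each factor contributes $q^{-n}$ times a co-isometry, and the summation is $q^{n(k-1)}$ times one. So the whole map is $q^{-n}$ times a co-isometry. It quantizes the canonical relation between a chain and its two end points.

Choose $2n$ commuting linear functions $y$ of the end points that are coordinates on every chain of sheets of length at most $k$. A generic choice will do. Pass to the representation in which $y$ is diagonal. This is done by partial Fourier transforms, linear substitutions and Gaussian factors, all of which preserve perversity and purity \cite{Laumon}.

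Completing squares shows that the resulting kernel is a Gaussian on an affine subspace, both as a function and as a complex. By the choice of $y$, the Lagrangian of chains with $y=0$ and $\lambda=0$ is transversal to every coordinate Lagrangian. The kernel is therefore $e(\Phi(x,y))$ on the whole space, times a constant of modulus $q^{-n-m/2}$, and all principal minors of the Hessian of $\Phi$ in $x$ are nonzero.

The last condition says that $\Phi$, with any linear form added, is nondegenerate for the Newton simplex with vertices $0$ and twice the unit vectors. For a nondegenerate phase and any multiplicative character, the cohomology $H^i_c$ of the torus vanishes for $i\ne m$, and $H^m_c$ has dimension $m!$ times the volume of the polytope \cite{AS}. Here that dimension is $2^m$.

Since all $\theta_j$ are nontrivial, the character sheaf times the Gaussian extends by zero to a pure perverse sheaf on $\mathbb A^m$. Its Fourier transform is pure and perverse, and all its stalks lie in one degree and have the same rank. It is therefore lisse. The transform of $\cR_\bt$ is an affine pull-back of it, times a Gaussian in $y$, and so is lisse and pure of rank $2^m$. The modulus of the constant shows that it is placed in the perverse degree. The generic rank of this transform is the required additive function.
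\end{proof}

The stalk (\ref{stalk}) thus lies in degrees $\le0$, and the negative degrees have negative weight. Let $b(\bt;t_0)$ be the dimension in degree zero. Then
\begin{equation}\label{top}
\tau\big(Y_{t_1}\cdots Y_{t_k}\hat D(t_0)\big)=\sum_{i=1}^{b(\bt;t_0)}\beta_i^{\,r}+O(q^{-1/2}),\qquad|\beta_i|=1,
\end{equation}
uniformly in $p$, $r$ and $\chi$. It remains to count the $\beta_i$ and to show that they equal $1$.

\subsection{An upper bound from the classical limit}

Let $s_0(\bt)=s(\bt)$, and let $s_1(\bt)$ be the sum of $s$ over all subwords of $\bt$. Thus $s_1$ allows unpaired indices. Let $R_k$ be the coordinate ring of the walks with colors $\bt$, filtered by degree. ``Generic'' will mean algebraically independent over $\overline\Q$. The following two facts are proved in Appendices~\ref{app:walks} and \ref{app:count}.

\begin{lemma}\label{lem:tree}
For generic $(u,\alpha,\lambda)$, no nonempty reduced walk from $u$ ends in $u+\lambda\Z^{2n}$.
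\end{lemma}

\begin{lemma}\label{lem:count}
For generic $(\alpha,\lambda)$, consider the elements of $R_k$ of degree at most $gk$ that vanish on every walk from a generic point whose reduction is nonempty. They form a space of dimension at most $s_\epsilon(\bt)$.
\end{lemma}

\begin{proposition}\label{prop:upper}
Outside the exceptional set of characters, $b(\bt;t_0)\le\delta_{t_0,0}\,s_\epsilon(\bt)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:compare} and duality, it suffices to bound the de Rham cohomology in degree $\dim\Omega-2n$ for almost every exponent vector. All the $t_a$ may be multiplied by any $\lambda\ne0$, since this rescales the variables and replaces $f$ by $\lambda^2f$.

\emph{Algebraic form.} Let $\cA$ be the Weyl algebra of $(V\oplus V)^k$, with the form $\omega\oplus(-\omega)$ on each factor. Let $H_c$, $1\le c\le m$, be the symmetrically ordered products $x_c\xi_c$. The product of characters corresponds to the module
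\begin{equation}\label{module}
\cA\Big/\sum_c\cA\,(H_c-\alpha_{j(c)})\;\cong\;x^\gamma\,\C[x^{\pm1}],\qquad\gamma_c=\pm\alpha_{j(c)}-\tfrac12 .
\end{equation}
A partial Fourier transform only renames the generators of $\cA$. Restriction and integration both take derived coinvariants under commuting linear elements. The de Rham complex is therefore quasi-isomorphic to the Koszul complex, on (\ref{module}), of the gluing equations and of $2n$ \emph{closing equations}. The latter say that the end points differ by $\lambda t_0$. Sign conventions here only relabel the colors.

By (A1), the symbols of the gluing equations and of the $H_c$ form a regular sequence. Their zero scheme is a complete intersection that is generically reduced, so it is the reduced union of the chains of sheets. The Koszul complex of the gluing equations therefore resolves a single module $\cM$, and $\operatorname{gr}\cM$ is the coordinate ring of this union. The required cohomology is the space of $z\in\cM$ that are annihilated by the closing equations. Call such elements \emph{closed}.

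\emph{Degree of a closed element.} Assume that $1,\alpha_1,\dots,\alpha_g$ are linearly independent over $\Q$. Let $z\ne0$ be closed, of degree $\delta$. Its symbol $\bar z$ is nonzero on some chain of sheets $S$. Exchange $x_c$ and $\xi_c$ where needed so that $S\subset\{\xi=0\}$; this only changes signs in $\gamma$.

The gluing equations commute, and their linear parts remain independent on $\{\xi=0\}$ because $\dim S=2n$. So there is a second order operator $\Delta$ with constant coefficients such that conjugation by $\exp\Delta$ turns them into affine functions of $x$ alone. Apply $\exp\Delta$ to a representative of $z$ in (\ref{module}), and restrict to the zero set of these functions, which is parallel to $S$. The result does not depend on the representative. It is a formal series of homogeneous functions of decreasing degree on an open cone in $S$. No $x_c$ vanishes identically on $S$, and the leading term is $\bar z\,x^\gamma|_S\ne0$.

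Each closing equation acts on this series as the sum of a linear function, a constant and a constant vector field. Comparing leading terms shows that the linear functions vanish, and then that the constants vanish. The $2n$ vector fields are then independent, so the series is constant. Hence
\[
0=\delta+\sum_c\gamma_c=\delta-gk+\sum_jm_j\alpha_j,\qquad m_j\in\Z,
\]
which forces $\delta=gk$.

\emph{Classical limit.} Take $\alpha=\alpha^0/h^2$ and $\lambda=\lambda^0/h$, where $\alpha^0_1,\dots,\alpha^0_g,\lambda^0,h$ are algebraically independent complex numbers. Multiply the generators of $\cA$ by $h$. The parameters become $\alpha^0,\lambda^0$, and the commutators become multiples of $h^2$.

Choose a valuation ring $\mathcal O\subset\C$ that contains $\overline\Q(\alpha^0,\lambda^0)$ and has $h$ in its maximal ideal. Because of the regular sequence, $\cM$ has a filtered free $\mathcal O$-form. Its reduction is $R_k$ over the residue field, with generic parameters. The closed elements reduce to a space of the same dimension. Its members have degree at most $gk$, and they vanish on every walk whose end points do not differ by $\lambda^0t_0$.

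By Lemma~\ref{lem:tree}, the end points of a generic walk differ by $\lambda^0t_0$ only if its reduction is empty and $t_0=0$. Lemma~\ref{lem:count} now gives the bound.
\end{proof}

\subsection{Exact evaluation of the main term}

If $\epsilon=1$, then $\tau(Y)=\kappa\to1$ as $r\to\infty$. By Eq.~(\ref{top}), the part of the pure sheaf $\cR$ supported at the origin is exactly the unit $\delta_0$ of convolution. So $\cR=\delta_0\oplus\cR'$. If $\epsilon=0$, put $\cR'=\cR$. In both cases $\cR'$ represents $Y-\epsilon$, and its words $\cR'_\bt$ are pure perverse sheaves.

Let $b'(\bt)$ be the dimension in degree zero of the stalk of $\cR'_\bt$ at the origin. Let $b^0(\bt)\le b'(\bt)$ be the multiplicity there of the Frobenius eigenvalue $1$. Discard the exceptional characters for the finitely many words of length at most $k$ in the given colors. It will be shown by induction on the length that
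\begin{equation}\label{equal}
b^0(\bt)=b'(\bt)=s(\bt).
\end{equation}

For $\epsilon=1$, the number $b(\bt;0)$ is the sum of $b'$ over all subwords. So for either value of $\epsilon$, Proposition~\ref{prop:upper} and the induction hypothesis give $b'(\bt)\le s(\bt)$. This settles odd lengths, for which $s=0$.

A word of length $2l$ can be written as $\bar\bt\bt'$, where $\bt,\bt'$ have length $l$ and the bar reverses the order. Give the Grothendieck group of pure perverse sheaves of weight $0$ over $\F_p$ the inner product in which the simple objects are orthonormal. By the orthogonality relations \cite{KatzMMP}, it equals the Ces\`aro mean over $r$ of the $\ell^2$ inner products of the trace functions. Since $Y$ is self-adjoint over every $\F_q$,
\[
\langle\cR'_\bt,\cR'_{\bt'}\rangle=b^0(\bar\bt\bt').
\]

Let $U_j$ be the monic orthogonal polynomials of the standard semicircle. In the word $\cR'_\bt$, replace each maximal run of $j$ equal factors by $U_j$ of that factor, and call the resulting class $P_\bt$. It equals $\cR'_\bt$ plus an integer combination of shorter words. For free semicircular variables these products are orthonormal, and orthogonal to all shorter words. The induction hypothesis therefore gives
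\begin{equation}\label{gram}
\langle P_\bt,P_{\bt'}\rangle=\langle P_\bt,\cR'_{\bt'}\rangle=\delta_{\bt,\bt'}+b^0(\bar\bt\bt')-s(\bar\bt\bt')\le\delta_{\bt,\bt'}.
\end{equation}

The rank of $P_\bt$ is a product of numbers $U_j(4^g-\epsilon)$. It is not zero, because the roots of $U_j$ lie in $[-2,2]$. So $P_\bt$ is a nonzero lattice vector of norm at most one, that is, plus or minus a simple object. Its inner product with the actual sheaf $\cR'_\bt$ is $1$, so the sign is plus. Hence $\langle P_\bt,P_{\bt'}\rangle\ge\delta_{\bt,\bt'}$. Equality holds in Eq.~(\ref{gram}), and this proves Eq.~(\ref{equal}).

Taking $r=1$ gives Eq.~(\ref{main}) for $Y-\epsilon$ when $t_0=0$. For $t_0\ne0$ it follows directly from Proposition~\ref{prop:upper}. Finally, $X=(1+O(1/p))(Y-\epsilon)+O(1/p)\,I$, with scalar error terms. This proves Theorem~\ref{thm:semi}.\hfill$\square$

\section{The PPT phase}\label{sec:ppt}

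Now assume $g_3>n$, together with (B1) and (B2). The symbol of $\kappa X$ is the function (\ref{symbol}) with its value at the origin replaced by zero. So $\kappa^k\tau(X^k)$ is computed by a complex of the form (\ref{stalk}), in which $\Omega$ is restricted by the conditions $w_a\ne0$. It will be shown that this complex has no cohomology in positive degree, for any regular $\chi$.

Let $\cA_W$ be the Weyl algebra of $(W,\omega_W)$. Modules over the differential operators on $W$ are the same as $\cA_W$-bimodules, the two actions being given by $\pi$ and $\pi'$. Twisted convolution becomes the derived tensor product over $\cA_W$, and the delta module at the origin is $\cA_W$ itself.

Regard the module (\ref{module}) with $k=1$ as a holonomic module $\mathcal C$ on $V$, with coordinate $v=a-b$. Let $\cM$ be its underived restriction to $W$, and let $\iota$ be the inclusion of $W\setminus\{0\}$ in $W$.

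\emph{Away from the origin the restriction is exact.} For each mode, the relations $H_j(a)=H_j(b)=\alpha_j$ have the ordinary principal symbols $\eta_x\eta_\xi$ and $x\eta_x-\xi\eta_\xi$. Here $(x,\xi)$ are the coordinates of $v$ in that mode, and $\eta_x,\eta_\xi$ are the dual variables. A characteristic covector at $v$ is therefore a combination of coordinates from different modes, all of which vanish at $v$. If $v\in W\setminus\{0\}$, then by (B1) there are fewer than $2n$ of these, and they are independent on $W$. So the restriction is non-characteristic there, and $X$ corresponds to the complex $\mathcal K=R\iota_*\iota^*\cM$, which lies in degrees $\ge0$.

\emph{$\cM$ is finitely generated as a left $\cA_W$-module.} The graded module $\operatorname{gr}\cM$ is a quotient of $S=\C[Z]/(H_j(a),H_j(b))_j$. Let $I\subset S$ be the ideal generated by the components of $a-b$.

By (B2), a nonzero point of a sheet in $\ker\pi$ has the form $(a,a)$ with $a\in V_3$. The form $\omega(a,\cdot)$ vanishes on $W$, so by (B1) more than $2n$ modes of $a$ are nonzero. By (B1) again, the forms $dH_j(a)$ span $W^*$. The differences $H_j(a)-H_j(b)$ then generate the ideal of $a=b$ near this point, so $I$ vanishes there.

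It follows that $I$ is a finite module over the polynomials in $\pi$. Let $F_d\cM$ be the elements of degree at most $d$. For large $d$, the space $\cA_WF_d\cM$ is then stable under $a-b$, and so is a sub-bimodule. Since $\cM$ is holonomic, it equals $\cA_WF_d\cM$ for some $d$.

The cohomology modules of $\mathcal K$ differ from $\cM$, or from zero, by holonomic modules supported at the origin. These are finite sums of copies of $\cA_W$. Thus all cohomology modules of $\mathcal K$ are finitely generated on the left.

\emph{Such a bimodule $\mathcal N$ is projective on the left.} For $i>0$, $\operatorname{Ext}^i_{\cA_W}(\mathcal N,\cA_W)$ is a finitely generated torsion right module, so its growth exponent is less than $2n$. It also carries a commuting action of $\cA_W$, whose generators shift a good filtration by bounded amounts. Bernstein's inequality, for the Weyl algebra in $2n$ variables, forces it to vanish. Since $\cA_W$ has finite global dimension, $\mathcal N$ is projective.

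Consequently all derived tensor powers of $\mathcal K$ lie in degrees $\ge0$. Imposing the $2n$ closing equations gives de Rham cohomology only in degrees $\ge\dim\Omega-2n$. By Lemma~\ref{lem:compare} and duality, the complex (\ref{stalk}) lies in degrees $\le0$.

Its weights are at most $0$ and its Betti numbers are bounded. Hence $|\tau(X^k)|\le C_k$ for all large $p$ and all regular $\chi$. For even $k$ this gives $\|X\|\le(C_kp^n)^{1/k}$. Take $k>n/\eta$, and note that $N\rpt-I=\sqrt{N/N_3}\,X$ with $N/N_3\le1/p$. This proves Theorem~\ref{thm:ppt}.\hfill$\square$

\section{Summary and conclusions}

The laws of the partial transpose of random states have been proved for the Hecke eigenstates of generically coupled cat maps of prime dimension. For $g$ even and $|g_1-g_2|<g_3\le g_1+g_2$, almost all of these states have the semicircle as their density of states, and their log-negativity has the random state value. For $g_3>g_1+g_2$, all regular eigenstates are PPT. At the boundary, a coarse position measurement exhibits the critical ratio $N_3/(N_1N_2)=4$. The semicircle has a classical explanation here: a walk in the complexified phase space can return to its starting point only by retracing its steps.

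Several questions remain. The semicircle law has not been proved for odd $g$, which includes three single rotors, nor within the PPT phase. Corollary~\ref{cor:window} shows that the log-negativity tends to zero for $R\le1$, but it does not exclude a few negative eigenvalues. So the fraction of NPT states at the critical ratio, where \cite{BTL} found the largest deviations from random matrix theory, is not determined. Finally, the method uses the arithmetic of linear maps and does not apply to the standard map.

\appendix

\section{To show that reduced walks do not close}\label{app:walks}

This appendix proves Lemma~\ref{lem:tree}. Let $\mathcal Y$ be the variety of pairs $(z,\alpha)$ in which $z$ is a step. By (A1), the map $(\pi,\alpha):\mathcal Y\to W\times\C^g$ is finite of degree $4^g$. Over $\alpha=0$ its branches are the sheets. At a point that lies on only one sheet, both this map and $(\pi',\alpha)$ are local isomorphisms.

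If $\epsilon=1$, then $2^g$ of the generic steps are loops, and they specialize to the diagonal sheets. If $\epsilon=0$, no generic step is a loop, by a dimension count. Call the steps that are not loops \emph{proper}. Since $g\ge4$, their number $d$ is at least $240$.

\emph{1. The monodromy on proper steps is $S_d$, and the local monodromy at every wall is nontrivial.}

Let $u_0$ be a generic point of a wall, and work near $(u_0,0)$. Suppose that at a point $z_0$ over $u_0$ exactly one of the $2g$ modes of $(a,b)$ vanishes. Then the equations of $\mathcal Y$ have independent differentials at $z_0$. So $\mathcal Y$ is locally irreducible, and the local monodromy exchanges the two sheets through $z_0$.

By (A2), this gives a transposition for each edge between non-diagonal sheets. These edges connect all non-diagonal sheets, so the monodromy contains the full symmetric group on them. For $\epsilon=1$ this is $S_d$.

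For $\epsilon=0$, condition (A3) allows the same local argument at the walls of the diagonal sheets. So the local monodromy there is nontrivial, and the whole group is transitive. A transitive group that contains the symmetric group on more than half of the points is $S_d$.

There remains a wall of a diagonal sheet when $\epsilon=1$. Here $z_0=(a,a)$, one mode $j$ of $a$ vanishes, and four sheets meet. The equations of the other modes define a smooth germ, in which $\mathcal Y$ is the hypersurface $H_j(a)=H_j(b)$. Consider the plane in this germ given by $\pi=u_0$ and $\alpha_i=0$ for $i\ne j$. On it, $H_j(a)$ and $H_j(b)$ are quadratic forms whose only common zero is $z_0$. So the hypersurface has multiplicity two, and at most two branches. The loops form one branch. The two non-diagonal sheets lie on the other, and are exchanged.

\emph{2. There are long paths that avoid the walls.}

Each sheet $S$ defines a linear symplectic map $h_S=\pi'\circ(\pi|_S)^{-1}$ of $(W,\omega_W)$. For adjacent non-diagonal sheets $S,S'$, the map $h_{S'}^{-1}h_S$ fixes their wall pointwise. It is not the identity. Indeed, the points of $S$ and $S'$ over a generic $u$ have nonzero symplectic product, and by Eq.~(\ref{forms}) this product is $-\omega_W(h_Su,h_{S'}u)$. So $h_{S'}^{-1}h_S$ is a transvection. The walls at one sheet have zero intersection, so some wall does not contain the direction of the transvection. That wall has an infinite orbit.

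Form the locally finite graph whose vertices are the hyperplanes of $W$, with edges given by the maps $h_S$ of the proper sheets. There are finitely many walls, and one of them lies in an infinite component. So for every $r\ge1$ there is a hyperplane at distance exactly $r$ from the set of walls. A shortest path from it to that set never reverses, and it meets a wall only at its end.

\emph{3. The reduced walks with given colors form an irreducible variety.}

They form a finite covering of a Zariski open set of the parameters $(u,\alpha,\lambda)$. For any color, consider the steps that extend such a walk to a reduced walk at its left end, and likewise at its right end. Each of these sets has $d$ or $d-1$ members. It will be shown by induction on the length $r$ that the covering is connected, and that its fundamental group $G$ acts on each such set by at least the alternating group. The case $r=0$ is part 1.

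For the inductive step, fix a left color $t$ and a right color $t'$. If $r=0$ and $t=t'$, one uses the point stabilizer $S_{d-1}$ of $S_d$. In every other case some element of $G$ acts trivially on the left set and nontrivially on the right set.
\begin{itemize}
\item If $r=0$ and $t\ne t'$, take $\lambda=1$ and a wall that does not contain $t-t'$. At a generic point of its translate by $t'$, the steps of color $t$ are unramified. Part 1 supplies the element.
\item If $r\ge1$, take $\lambda=0$ and the path of part 2, started at a generic point of its first hyperplane. For nearby $(u,\alpha)$ the walk continues holomorphically, and its end point depends biholomorphically on $u$. The local monodromy fixes the walk and all its left extensions. By part 1 it moves some right extension.
\end{itemize}

The kernel of the action on the left set is normal in $G$. By simplicity of the alternating group, it acts on the right set by at least the alternating group. Thus the covering of walks of length $r+1$ is connected. The stabilizer of a left extension contains this kernel, and so acts on the right set as required. The kernel is transitive on the right set, so the stabilizer of a right extension has the same image on the left set as $G$. This completes the induction.

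Now suppose that one generic nonempty reduced walk ended at $u+\lambda t_0$. By irreducibility, all reduced walks with the same colors would do so. At $\alpha=0$ and $\lambda=0$, every corresponding product of the maps $h_S$ would be the identity. But replacing the last sheet by an adjacent one changes the product by a transvection. This proves Lemma~\ref{lem:tree}.\hfill$\square$

\section{Counting the polynomials supported on closed walks}\label{app:count}

This appendix proves Lemma~\ref{lem:count}. Let $B$ be the quotient of the polynomial ring of $\ker\pi$ by the $2g$ quadrics $H_j(a),H_j(b)$. By (A1) it is a complete intersection with Hilbert series $(1+z)^{2g}$. It is therefore Gorenstein, with one-dimensional socle in degree $2g$.

Lift a homogeneous basis $\{f_i\}$ of $B$, with $f_0=1$. Then $R_l$ is free over $R_{l-1}$. Each $P\in R_l$ has a unique expansion
\[
P=\sum_iP_if_i,\qquad P_i\in R_{l-1},\qquad\deg P_i\le\deg P-\deg f_i .
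\]
An element of $R_l$ is determined by its values on the walks from a generic point. A generic walk of length $l-1$ has $4^g$ extensions, and the functions on them form a filtered algebra whose associated graded algebra is $B$. Two Cayley--Bacharach properties of these functions are needed.

(i) \emph{A nonzero function supported on one extension has degree $2g$.} Its leading form is annihilated by all linear forms, and so lies in the socle.

(ii) \emph{Let $\epsilon=1$. A nonzero function of degree at most $g$, supported on the loops and at most one other extension, has degree $g$. Its leading form is a multiple of a fixed element $\zeta\in B$.}

To see (ii), multiply the function by a component of $a-b$. The product has degree at most $g+1<2g$, so it vanishes by (i). The leading form is thus annihilated by $a-b$. By Gorenstein duality, the annihilator of $a-b$ in degree $i$ is dual to $B/(a-b)$ in degree $2g-i$. This quotient is a complete intersection of $g$ quadrics on $V_3$, with Hilbert series $(1+z)^g$. Hence the annihilator vanishes below degree $g$, and has dimension one in degree $g$. Take $\zeta$ to be one of the $f_i$.

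The \emph{height} of a walk is the length of its reduction, and its \emph{type} is the sequence of colors of its reduction. Of the extensions by a step of color $t$, the loops preserve the type. If the type ends in $t$, exactly one extension removes this last letter. All the others append $t$.

Let $E$ be a set of types of length $j$. Let $I_l(j,E)$ consist of the $P\in R_l$ of degree at most $g(l-j)$ that are supported on walks of height less than $j$ or of type in $E$. Put $I_l(-1,\cdot)=0$. The following two statements are proved together by induction on $l$, with $t$ the color of the last step.

(a) An element of $R_l$ of degree less than $g(l-j)$ that is supported on heights at most $j$ is zero.

(b) With $E/t=\{w:wt\in E\}$,
\[
\dim I_l(j,E)\le\dim I_{l-1}(j+1,Et)+\epsilon\dim I_{l-1}(j,E)+\dim I_{l-1}(j-1,E/t).
\]

Let $P\in I_l(j,E)$. All the $P_i$ vanish on any walk that has no extension in the permitted support. So the coefficient of the socle element belongs to $I_{l-1}(j+1,Et)$.

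Suppose this coefficient is zero. Over a walk of height $j+1$, $P$ is supported on at most one extension, and so it vanishes by (i). Thus all the $P_i$ are supported on heights at most $j$. By (a) for $l-1$, $P_i=0$ whenever $\deg f_i>g$.

Next consider a walk of height $j$. If $\epsilon=0$, or if its type is not in $E$, then $P$ vanishes over it by (i). Otherwise (ii) applies. Hence the coefficients of the basis elements of degree $g$ other than $\zeta$ are supported on heights at most $j-1$, and they vanish by (a). The coefficient of $\zeta$, present only if $\epsilon=1$, belongs to $I_{l-1}(j,E)$.

Suppose this coefficient is also zero. By (ii), $P$ vanishes over every walk of height $j$. So all the $P_i$ are supported on heights at most $j-1$, and (a) gives $P=P_0$. Evaluating on an extension that appends $t$ shows that $P_0\in I_{l-1}(j-1,E/t)$. This proves (b). If $\deg P<g(l-j)$, all three coefficients vanish by induction, which proves (a).

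For $l=0$, statement (a) is trivial, and the only nonzero space is $I_0(0,\{\emptyset\})$, the constants. By (b), $\dim I_k(0,\{\emptyset\})$ is at most the number of ways to read $t_1,\dots,t_k$ with a stack that starts and ends empty. At each letter one may push it, pop an equal letter, or, if $\epsilon=1$, do nothing. This number is $s_\epsilon(\bt)$.\hfill$\square$

\section{Regarding admissible couplings}\label{app:generic}

This appendix proves Proposition~\ref{prop:generic}. Admissibility is a Zariski open condition, so it suffices to satisfy it with complex $M$ and $K$. For a basis $e_j$ of $\C^g$, take
\[
K=\sum_jk_je_je_j^T,\qquad M^{-1}=\sum_jm_j^{-1}e_je_j^T .
\]
Let $\mu_j$ and $\mu_j+\delta_j$ be the roots of $m_j\mu^2+m_jk_j\mu-k_j=0$. Generic values of $\mu_j,\delta_j$ are attained, and the eigenvalues of $A$ are then distinct. Put $\Lambda=\sum_j\mu_je_je_j^T$, $x_j=e_j\cdot\bq$ and $\boldsymbol\xi=\bp-\Lambda\bq$. Then
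\begin{equation}\label{lag}
L_\sigma=\Big\{\boldsymbol\xi=\sum_j\delta_j\sigma_jx_je_j\Big\}.
\end{equation}
Here $\Lambda$ can be any invertible symmetric matrix, and the $e_j$ any orthogonal basis for the form $\Lambda^{-1}$. The parameter space is irreducible, so the conditions can be checked one at a time.

\begin{center}{\bf Case: $g_3>n$}\end{center}

Condition (B1) says that certain isotropic subspaces of dimension $2n$ meet $V_3=W^\perp$ trivially. By Eq.~(\ref{lag}), each of them is a generic isotropic subspace. Since $V_3$ has codimension $2n$, the condition holds.

Let $\sigma$ and $\sigma'$ differ in $r$ places. If $r\le g-2n$, then $a-b\in(L_\sigma+L_{\sigma'})\cap W=0$ by (B1), and (B2) holds for this sheet. If $r=g-2n$, then $\pi$ is even injective on the sheet, because $L_\sigma\cap L_{\sigma'}\cap V_3=0$. Injectivity is an open condition, and larger $r$ specializes to this case when some $\delta_j$ are set to zero. So (B2) holds generically.

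\begin{center}{\bf Case: $g$ even and $|g_1-g_2|<g_3\le n$}\end{center}

Match the rotors in pairs, with $(g_i+g_j-g_l)/2$ pairs joining subsystems $i$ and $j$, where $l$ is the third index. Pairs of kinds 13 and 23 both occur. Let $\Lambda$ be the adjacency matrix of the matching plus $cI$, with $c$ generic. The term $cI$ is a shear of each rotor separately, and does not affect the matrix $G$ below.

The quantities $u=\pi(a,b)$, $\boldsymbol\xi^a$ and $\boldsymbol\xi^b$ are coordinates on $Z$, and
\[
\begin{pmatrix}\bq^a\\ \bq^b\end{pmatrix}=\begin{pmatrix}\mathbf y^a(u)\\ \mathbf y^b(u)\end{pmatrix}+\begin{pmatrix}G^{aa}&G^{ab}\\G^{ba}&G^{bb}\end{pmatrix}\begin{pmatrix}\boldsymbol\xi^a\\ \boldsymbol\xi^b\end{pmatrix}.
\]
This is checked pair by pair. For example, for a pair $(r,r')$ of kind 13, the condition $u=0$ gives $q^a_r=0$, $q^a_{r'}=q^b_{r'}=-\xi^a_r$ and $q^b_r=\xi^a_{r'}-\xi^b_{r'}$. With $F=\left(\begin{smallmatrix}0&0\\-1&0\end{smallmatrix}\right)$, the blocks are
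\[
\begin{array}{c|cccc}
\text{kind}&G^{aa}&G^{ab}&G^{ba}&G^{bb}\\\hline
13&F&0&F-F^T&F^T\\
23&F^T&F-F^T&0&F\\
12&F&0&0&F^T
\end{array}
\]

The walls at a sheet are given by $x^a_j=0$ and $x^b_j=0$. At $\delta=0$, the sheet is a graph over $W$ and these forms are nonzero. This gives (A1). If $g_3<n$, then $\mathbf y^a\ne\mathbf y^b$, and for a generic basis the $2g$ forms are pairwise non-proportional. This gives (A3).

For (A2), write $G_{ji}=e_j^TGe_i$ for each block. Restrict $u$ to the subspace on which $\mathbf y^a=\mathbf y^b$, where the $y_j=e_j\cdot\mathbf y^a$ are coordinates. On the sheet $(\sigma,\sigma')$,
\begin{align*}
x^a_j&=y_j+\sum_i\delta_i(\sigma_iG^{aa}_{ji}+\sigma'_iG^{ab}_{ji})\,y_i+O(\delta^2),\\
x^b_j&=y_j+\sum_i\delta_i(\sigma_iG^{ba}_{ji}+\sigma'_iG^{bb}_{ji})\,y_i+O(\delta^2).
\end{align*}
The table shows that, of the eight matrices
\[
0,\ G^{aa},\ G^{ab},\ G^{aa}+G^{ab};\qquad 0,\ G^{ba},\ G^{bb},\ G^{ba}+G^{bb},
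\]
only the two zeros and the two sums can coincide. The same is true of their $(j,i)$ entries for all $i\ne j$, in a generic orthogonal basis. This is because a bilinear form that vanishes on all orthogonal pairs is a multiple of $\Lambda^{-1}$, which is excluded for generic $c$.

Consider an edge that joins non-diagonal sheets and changes $\sigma_j$. Then $\sigma_i\ne\sigma'_i$ for some $i\ne j$. By the expansions above, any edge with the same wall also changes $\sigma_j$, and has the same labels outside mode $j$. The only remaining candidate differs from the given edge in $\sigma'_j$.

On the sheet with $\sigma_j=\sigma'_j=0$, the forms $x^a_j$ and $x^b_j$ are independent, again by the expansions. Setting $\sigma'_j=1$ adds to $x^a_j$ a nonzero multiple of $\delta_j\hat G^{ab}_{jj}x^b_j$. Here $\hat G=G(1-\Sigma G)^{-1}$ in the basis $e_j$, and $\Sigma$ is the diagonal matrix with entries $\delta_i\sigma_i$ and $\delta_i\sigma'_i$. The coefficient of $\delta_i$ in $\hat G^{ab}_{jj}$ is
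\[
\sigma_iG^{aa}_{ji}G^{ab}_{ij}+\sigma'_iG^{ab}_{ji}G^{bb}_{ij},
\]
which is not zero when $\sigma_i\ne\sigma'_i$. So the two walls differ. Edges that change $\sigma'_j$ are treated in the same way, with $a$ and $b$ exchanged. This gives (A2).\hfill$\square$

\end{document}
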